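# Dimension and noise in the smoothed componentwise condition of triangular matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the componentwise condition numbers of linear equation solving and of inversion for large $n\times n$ triangular matrices. The data have entries bounded by one and are perturbed by Gaussian noise of standard deviation $\sigma$, smaller than an absolute constant. All orders below refer to geometric means, up to powers of $\log n$. For $\sigma\le n^{-1/4}$ the worst centers give exactly $n^2/\sigma$ and $n^3/\sigma$, where Cheung and Cucker had the upper bounds $n^5/\sigma$ and $n^6/\sigma$. Among centers for which the matrix or its inverse has spectral norm at most a fixed $K\ge5$, the worst orders are $\min\{n^2/\sigma,\,n/\sigma^5\}$ and $\min\{n^3/\sigma,\,n/\sigma^9\}$. This restriction cannot be dropped: for $\sigma\ge n^{-1/8}$ we construct centers reaching $n/\sigma^6$ and $n/\sigma^{14}$. Our upper bounds for arbitrary centers in that range are $n/\sigma^9$ and $n/\sigma^{17}$.

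## 1 Introduction

Forward substitution usually solves a lower triangular system $Lx=b$ much more accurately than the normwise condition number of $L$ predicts. Wilkinson [10] recorded this fact, and Viswanath and Trefethen [9] showed that for Gaussian $L$ the normwise condition number is exponentially large. As Higham [7] stressed, the relevant quantity is the *componentwise* condition number $\mathbf c(L,b)$. We write $\mathbf c^\dagger(L)$ for its analogue for matrix inversion.

Cheung and Cucker gave an average analysis [2] and a smoothed analysis [3] of these numbers. Call $(\bar L,\bar b)$ a *center* if $\bar L$ is lower triangular of order $n$, $\|\bar L\|_{\max}\le1$ and $\|\bar b\|_\infty\le1$. Obtain $(L,b)$ by adding independent $N(0,\sigma^2)$ variables to $\bar b$ and to the lower triangle of $\bar L$. For $\sigma\le1$, Theorems 1 and 3 of [3] give
$$
\mathbb E\ln\mathbf c(L,b)\le\ln\frac{n^5}{\sigma}+O(1),\qquad \mathbb E\ln\mathbf c^\dagger(L)\le\ln\frac{n^6}{\sigma}+O(1).
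$$

Our first result gives the best exponents of $n$ in bounds of this form. Throughout the paper $n$ is larger than an absolute constant, and $\sigma_0>0$ is a sufficiently small absolute constant.

**Theorem 1.** *For $0<\sigma\le n^{-1/4}$, with suprema over all centers,*
$$
\sup\mathbb E\ln\mathbf c(L,b)=\ln\frac{n^2}{\sigma}+O(\ln\ln n),\qquad
\sup\mathbb E\ln\mathbf c^\dagger(L)=\ln\frac{n^3}{\sigma}+O(\ln\ln n).
$$
*The upper bounds hold for all $0<\sigma\le1$.*

With more noise, powers of $n$ can be traded for powers of $1/\sigma$. We determine this trade-off for the *$K$-tame* centers, those with $\min\{\|\bar L\|,\|\bar L^{-1}\|\}\le K$. Here $\|\cdot\|$ is the spectral norm, and $\|\bar L^{-1}\|=\infty$ if $\bar L$ is singular. For instance, a center with at most $K$ nonzero entries in each row and column of $\bar L$ is $K$-tame, however ill-conditioned it is.

**Theorem 2.** *For $K\ge5$ and $0<\sigma\le\sigma_0$, with suprema over the $K$-tame centers,*
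$$
\sup\mathbb E\ln\mathbf c(L,b)=\ln\min\Big\{\frac{n^2}{\sigma},\frac n{\sigma^5}\Big\}+O(\ln K+\ln\ln n),
$$
$$
\sup\mathbb E\ln\mathbf c^\dagger(L)=\ln\min\Big\{\frac{n^3}{\sigma},\frac n{\sigma^9}\Big\}+O(\ln K+\ln\ln n).
$$

For tame centers there is thus a transition at $\sigma=n^{-1/4}$. Above it, other centers can be strictly worse.

**Theorem 3.** *For $n^{-1/8}\le\sigma\le\sigma_0$, with suprema over all centers and up to additive terms $O(\ln\ln n)$,*
$$
\ln\frac n{\sigma^6}\le\sup\mathbb E\ln\mathbf c(L,b)\le\ln\frac n{\sigma^9},\qquad
\ln\frac n{\sigma^{14}}\le\sup\mathbb E\ln\mathbf c^\dagger(L)\le\ln\frac n{\sigma^{17}}.
$$

We do not close the gap in Theorem 3.

One mechanism underlies these results. Far from the diagonal, $L^{-1}$ is essentially of rank one, so its entries do not offer separate chances for cancellation. The distance at which this sets in is at most about $\sigma^{-4}$ for tame centers and $\sigma^{-8}$ in general. Our examples delay it for that long.

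Cheung and Cucker already suspected that their union bound over the entries of $L^{-1}$ was wasteful [2, §6]. We use Gaussian conditioning as in [3, 8], and a two-column version of the norm recurrences in [9]. The use of entropy to prove alignment in random matrix products goes back to Furstenberg [5]; for noisy non-stationary products in fixed dimension see [1]. The example in Section 6 borrows the idea of noise shaping from sigma-delta quantization [4].

## 2 Preliminaries

### 2.1 Componentwise condition numbers

To treat both problems at once, let
$$
L^+=\begin{pmatrix}1&0\\-b&L\end{pmatrix},
$$
with rows and columns numbered $0,\dots,n$. Denote its entries by $L_{ji}$ and those of its inverse by $\gamma_{kl}$. Then $\gamma_{k0}=(L^{-1}b)_k$ for $k\ge1$. Almost surely $\gamma_{kl}\ne0$ for all $l\le k$.

Since $\partial\gamma_{kl}/\partial L_{ji}=-\gamma_{kj}\gamma_{il}$, the condition numbers of [3] are $\mathbf c(L,b)=\max_{k\ge1}\mathbf c_{k0}$ and $\mathbf c^\dagger(L)=\max_{1\le l\le k}\mathbf c_{kl}$, where
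$$
\mathbf c_{kl}=\frac1{|\gamma_{kl}|}\sum_{j\ge1}\sum_{i\le j}|\gamma_{kj}L_{ji}\gamma_{il}|. \tag{1}
$$
Both are at least $1$, because of the term $i=j=k$.

### 2.2 Cuts

For $l\le m<k$ let $u^k_m=(\gamma_{kj})_{j>m}$, $v^l_m=(\gamma_{il})_{i\le m}$ and $B_m=(L_{ji})_{j>m\ge i}$. Block inversion gives
$$
\gamma_{kl}=-(u_m^k)^{\mathsf T}B_m\,v_m^l, \tag{2}
$$
and neither vector depends on $B_m$. We set
$$
Z_m^{kl}=\frac{\|u^k_m\|\,\|v^l_m\|}{|\gamma_{kl}|}.
$$

### 2.3 Smoothed analysis

We write $L_{ji}=\bar L_{ji}+\sigma g_{ji}$ for $j\ge1$ and $0\le i\le j$, with independent standard Gaussians $g_{ji}$ and $0<\sigma\le1$. To the center we attach the number
$$
\beta=\max\big\{1,\ \min\{\|\bar L\|,\ \|\bar L^{-1}\|^2,\ \sigma^{-2}\}\big\}.
$$
Unless stated otherwise, $C$, $c$ and the constants implicit in $\lesssim$, $\asymp$, $O(\cdot)$ are positive and absolute. For a random vector $Y$ we put $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$. Intervals of indices consist of integers.

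## 3 Preliminary results

We first bound (1) by a sum over cuts. We then prove the two propositions on which the upper and lower bounds rest.

**Lemma 1.** *For $s>0$ we have $\mathsf{Prob}\{Z_m^{kl}>s\}\le1/(\sigma s)$. Moreover,*
$$
\mathbf c_{kl}\le1+2\pi\|L^+\|_{\max}\sum_{m=l}^{k-1}Z^{kl}_m .
$$

*Proof.* Given the entries outside $B_m$, the number (2) is Gaussian with standard deviation $\sigma\|u_m^k\|\|v_m^l\|$. This gives the tail bound.

For $j>l$ we have $|L_{jj}\gamma_{jl}|\le\sum_{i<j}|L_{ji}\gamma_{il}|$. So (1) is at most $1$ plus twice its terms with $i<j$. Each pair $i<j$ is separated by $j-i$ cuts, whence
$$
\sum_{i<j}|\gamma_{kj}\gamma_{il}|=\sum_{m=l}^{k-1}\ \sum_{i\le m<j}\frac{|\gamma_{kj}\gamma_{il}|}{j-i}\le\pi\sum_{m=l}^{k-1}\|u^k_m\|\|v^l_m\|.
$$
The last step is Hilbert's inequality $\sum_{p,q\ge1}|x_py_q|/(p+q-1)\le\pi\|x\|\|y\|$, see [6, Ch. IX]. ∎

### 3.1 The inverse far from the diagonal

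**Proposition 1.** *Assume $\beta^2\sigma^{-4}\le n$. There is a positive integer $t\le\beta^2\sigma^{-4}(\ln n)^C$ such that, with probability $1-O(1/n)$,*

*(a) $\|v^l_{m+t}\|\ge2\|v^l_m\|$ whenever $l\le m\le n-t$;*

*(b) $\dfrac12\le\dfrac{\gamma_{kj}\gamma_{n0}}{\gamma_{k0}\gamma_{nj}}\le2$ whenever $k\ge j+t$.*

The proof uses three lemmas. In them we condition on the diagonal of $L$ and assume $\max_k|g_{kk}|\le3\sqrt{\ln n}$, which fails with probability $O(1/n)$. Let $\mathcal F_m$ be generated by the diagonal and by the rows of index at most $m$.

Fix $j\ge1$. Let $X$ be the two-column matrix with rows $X_i=(\gamma_{i0},\gamma_{ij})$, and let $G_m=\sum_{i\le m}X_i^{\mathsf T}X_i$. This matrix is positive definite for $m\ge j$. Let $L^0$ be $L^+$ with the off-diagonal noise removed, and put $W=L^0X$. For $k>j$ we have $W_k=-\sigma\sum_{i<k}g_{ki}X_i$. Hence
$$
\eta_k:=\sigma^{-1}W_kG_{k-1}^{-1/2}\quad\text{is standard Gaussian and independent of }\mathcal F_{k-1}. \tag{3}
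$$
To *normalize at $m$* means to replace $X$ by $XG_m^{-1/2}$. Finally, let $q_{m,k}$ be the least $q$ with $G_m\preceq qG_k$.

**Lemma 2.** *There is an integer $w\asymp\sigma^{-2}\ln^2n$ such that $\mathbb E(q_{m,m+w}\mid\mathcal F_m)\le n^{-20}$ for $j\le m\le n-w$.*

*Proof.* Normalize at $m$ and let $h=\lceil C\sigma^{-2}\ln n\rceil$. The next $h$ rows of $X$ form a matrix $Y=-D^{-1}(M+\sigma\Gamma)$. Here $D$ is the corresponding diagonal block of $L$, $M$ is $\mathcal F_m$-measurable, and $\Gamma$ is a standard Gaussian $h\times2$ matrix independent of $D$.

With probability at least $3/4$ we have $\|D\|_{\max}\le a:=4\sqrt{\ln n}$. Fix such a $D$. Its minors of order $h-1$ are Hessenberg determinants, with at most $2^{h-2}$ nonzero terms. So $\|\operatorname{adj}D\|\le(4a)^{h-1}$. This norm is the product of the $h-1$ largest singular values of $D$. By the AM–GM inequality, every orthogonal projection $\Pi$ of corank one therefore satisfies $\|\Pi D^{-1}\|_F^2\ge(h-1)/(4a)^2$.

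For a standard Gaussian vector $g$ and fixed $y,Q$ one has $\mathbb Ee^{-\|y+Qg\|^2}\le(1+2\|Q\|_F^2)^{-1/2}$. Hence, for $C$ large, each column of $Y$ has distance at least $\sqrt2$ from the span of the other, except with probability $1/8$. When this holds for both columns, $\operatorname{tr}(Y^{\mathsf T}Y)^{-1}\le1$.

Thus $\mathsf{Prob}\{G_{m+h}\succeq2G_m\mid\mathcal F_m\}\ge1/2$. Iterating gives $\mathbb E(q_{m,m+rh}\mid\mathcal F_m)\le(3/4)^r$, and we take $r=\lceil70\ln n\rceil$. ∎

Call an index $m$ with $j+w\le m<n-w$ *good* if
$$
q_{m-w,m}\le n^{-10}\qquad\text{and}\qquad\sum_{m-w<k\le m}\|\eta_k\|^2\le4w .
$$
This event belongs to $\mathcal F_m$, is unaffected by normalization, and has probability $1-O(n^{-10})$.

**Lemma 3.** *Let $m$ be good and normalize at $m$. Let $X^-$ be $X$ with the rows after $m$ set to zero. There is an $\mathcal F_m$-measurable matrix $\Delta$, supported on the rows in $(m,m+w]$, such that $R=L^0(\Delta-X^-)$ satisfies*
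$$
\|\Delta\|+\|R_{(m,m+w]}\|_F\lesssim\beta\ln^3n .
$$

*Proof.* The rows of $X$ up to $m-w$ form a matrix of norm at most $n^{-5}$. Their contribution to the later rows of $R$ has norm at most $1$. So $\Delta=0$ gives $\|R_{(m,m+w]}\|_F\lesssim1+\min\{\|\bar L\|,w\}$. This suffices unless $\beta=K^2$, with $K=\|\bar L^{-1}\|\ge1$, and $6\sigma K\sqrt{\ln n}\le1$.

In that case let $I=(m-w,m+w]$. The inverse of $\bar L_{II}$ is a block of $\bar L^{-1}$, and the diagonal noise has norm at most $1/(2K)$. So $\|(L^0_{II})^{-1}\|\le2K$. Choose $\Delta$ so that $R$ vanishes on $(m,m+w]$. On $(m-w,m]$ we have $R=-W$, which has norm at most $2\sigma\sqrt w$ there. Consequently $\|\Delta\|\le2K(2\sigma\sqrt w+1)\lesssim K\ln n$. ∎

The next lemma says that the $w$ rows after a good index reveal something about the direction of $X_n$.

**Lemma 4.** *Let $m$ be good, let $\theta$ be the polar angle of $X_nG_m^{-1/2}$, and let $\Omega=C\beta^2\sigma^{-2}\ln^8n$ with $C$ large. For at least one of $\psi=\cos2\theta$ and $\psi=\sin2\theta$,*
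$$
\operatorname{Var}\big(\mathbb E(\psi\mid\mathcal F_{m+w})\mid\mathcal F_m\big)\ge\frac1{4\Omega}.
$$

*Proof.* Condition on $\mathcal F_m$ and normalize at $m$. By (3), the density $p$ of $(X_{m+1},\dots,X_n)$ is proportional to
$$
\prod_{k>m}(\det G_{k-1})^{-1/2}\exp\Big(-\frac{W_kG_{k-1}^{-1}W_k^{\mathsf T}}{2\sigma^2}\Big).
$$
For a traceless $2\times2$ matrix $A$ of norm one, consider the affine flow $\dot X=(X-X^-+\Delta)A$. It fixes the rows up to $m$, preserves volume, and moves $X_n$ to $X_ne^{sA}$ in time $s$. Along it,
$$
\dot W_k=W_kA+R_kA,\qquad \dot G_{k-1}=(G_{k-1}+E_k)A+A^{\mathsf T}(G_{k-1}+E_k)^{\mathsf T},
$$
where $E_k=\sum_{i<k}X_i^{\mathsf T}(\Delta-X^-)_i$. Note that $\|G_{k-1}^{-1/2}E_k\|\le1+\|\Delta\|$.

Each factor of $p$ is invariant under $(W_k,G_{k-1})\mapsto(W_kU,U^{\mathsf T}G_{k-1}U)$ when $\det U=1$. So only $R_k$ and $E_k$ contribute to the derivative $S$ of $\ln p$ along the flow. We obtain $S=\sum_{k>m}S_k$, where
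$$
S_k=-\sigma^{-1}R_kAG_{k-1}^{-1/2}\eta_k^{\mathsf T}+\eta_kQ_k\eta_k^{\mathsf T}-\operatorname{tr}Q_k,\qquad Q_k=G_{k-1}^{-1/2}E_kAG_{k-1}^{-1/2}.
$$
These are martingale differences, and
$$
\mathbb E(S_k^2\mid\mathcal F_{k-1})\le q_{m,k-1}\big(\sigma^{-2}\|R_k\|^2+4(1+\|\Delta\|)^2\big).
$$
Write $S=S'+S''$, where $S'$ collects the terms with $k\le m+w$. Lemma 3 gives $\mathbb ES'^2\le\Omega$. The expressions in parentheses sum to at most $n^6$, so Lemma 2 gives $\mathbb ES''^2\le1/4$.

The function $pS$ is integrable, and $\psi$ and its derivative $\dot\psi$ along the flow are bounded. Volume preservation therefore yields $\mathbb E\dot\psi=-\mathbb E(\psi S)$.

For $A=\operatorname{diag}(1,-1)$ and $\psi=\cos2\theta$ we have $\dot\psi=2\sin^22\theta$. For $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\psi=\sin2\theta$ we have $\dot\psi=2\cos^22\theta$. In one of the two cases $\mathbb E\dot\psi\ge1$, and then $|\mathbb E(\psi S')|\ge1/2$. Since $S'$ is centered and $\mathcal F_{m+w}$-measurable, the Cauchy–Schwarz inequality finishes the proof. ∎

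*Proof of Proposition 1.* Put $P=n^6$, $N=\lceil128\,\Omega\ln P^{14}\rceil$, $r=\lceil2\ln n\rceil$ and $t=(rN+2)w$. Part (a) follows from Lemma 2 and Markov's inequality, applied with $j=\max\{l,1\}$ at the index $\max\{m,1\}$.

Part (b) is trivial for $j=0$, so fix $1\le j\le n-t$. Let $\chi(m',m)$ be the ratio of the larger to the smaller eigenvalue of $G_{m'}^{-1}G_m$. Divide the indices $j+w,j+2w,\dots,j+rNw$ into $r$ consecutive rounds of $N$ indices each.

Consider a round with first index $m'$, and condition on $\mathcal F_{m'}$. Cut the circle into $P^{14}$ equal arcs, and let $\Theta$ be the arc containing the direction of $X_nG_{m'}^{-1/2}$. Let $H_m$ be the entropy of the law of $\Theta$ given $\mathcal F_m$. It is a supermartingale with values in $[0,\ln P^{14}]$.

Call an index $m$ of the round *active* if it is good and $\chi(m',m)\le P^{26}$. For such $m$, the map of the circle induced by $G_{m'}^{1/2}G_m^{-1/2}$ is $P^{13}$-Lipschitz. So, given $\mathcal F_m$, the function $\psi$ of Lemma 4 lies within $4\pi/P\le1/(4\sqrt\Omega)$ of a function $\psi'$ of $\Theta$ with $|\psi'|\le1$.

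The expected drop of entropy equals the expected Kullback–Leibler divergence of the new conditional law from the old one. Pinsker's inequality thus gives
$$
H_m-\mathbb E(H_{m+w}\mid\mathcal F_m)\ge\tfrac12\operatorname{Var}\big(\mathbb E(\psi'\mid\mathcal F_{m+w})\mid\mathcal F_m\big)\ge\frac1{32\Omega}.
$$
The expected number of active indices in the round is therefore at most $N/4$. In particular, all $N$ are active with conditional probability at most $1/4$.

If all $rN$ indices are good and satisfy $\chi(j,m)\le P^{13}$, then all are active, because $\chi(m',m)\le\chi(j,m')\chi(j,m)$. This has probability at most $4^{-r}\le n^{-2}$. Hence, with probability $1-O(1/n)$, for every $j$ under consideration there is an $m\in(j,j+t)$ with $\chi(j,m)>P^{13}$.

We now remove the conditioning on the diagonal. By Lemma 1 we may also assume that every $Z^{kl}_m$ is at most $P$ and that $\|L^+\|\le P$. The rest is deterministic.

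Let $x,y$ be the columns of $X$, and let $z$ be any nonzero linear combination of them. By (2), for $j\le i<k$,
$$
\frac{|z_k|}{\|z_{\le i}\|}\le P\|u_i^k\|\le P^2\frac{|x_k|}{\|x_{\le i}\|}. \tag{4}
$$
The same holds with $y$ in place of $x$. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $G_j^{-1}G_m$. Taking $i=j$ in (4) gives $\|x_{\le m}\|^2\ge P^{-4}\lambda_1\|x_{\le j}\|^2$, and likewise for $y$. Therefore
$$
\sin^2\angle(x_{\le m},y_{\le m})=\frac{\lambda_1\lambda_2\det G_j}{\|x_{\le m}\|^2\|y_{\le m}\|^2}\le P^8\frac{\lambda_2}{\lambda_1}\le P^{-5}.
$$
So $y=\alpha x+z$ for some $\alpha\ne0$, with $\|z_{\le m}\|\le2P^{-5/2}|\alpha|\|x_{\le m}\|$. Taking $i=m$ in (4) gives $|y_k/(\alpha x_k)-1|\le1/3$ for every $k>m$. Comparing $k$ with $n$ proves (b). ∎

### 3.2 A criterion for lower bounds

For $l<j\le m$ put
$$
\rho_m^{jl}=\frac{\operatorname{dist}(v_m^j,\mathbb Rv_m^l)}{\|v^l_m\|},\qquad\omega_{jl}=\sum_{1\le i<j}|L_{ji}\gamma_{il}|.
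$$

**Proposition 2.** *For every $C_1\ge1$ there is $\delta>0$ with the following property. Let $\sigma\le\delta$, and let $\bar M$ be unit lower triangular of order $N\le n/\ln n$. Let $\Lambda<\mathcal J<\mathcal K$ be nonempty subsets of $[0,N]$, with either $\Lambda=\{0\}$ or $0\notin\Lambda$. Let $0<\tau\le n$ and $0<\kappa\le1$. Suppose that the perturbation of $(\bar M,0)$ satisfies, for all $k\in\mathcal K$ and $l\in\Lambda$,*

*(H1) $\mathsf{Prob}\{|\gamma_{kl}|\le C_1\sigma\|v^l_{k-1}\|\}\ge1/2$;*

*(H2) $\mathsf{Prob}\{\omega_{jl}\,\rho^{jl}_{k-1}<\tau\}\le\delta$ for every $j\in\mathcal J$;*

*(H3) if $l\neq0$, then $\mathsf{Prob}\{\rho^{jl}_{k-1}<\kappa\}\le\delta$ for at least $\kappa\sigma^{-2}$ indices $j\in(l,k)$.*

*Let $\bar L$ be the direct sum of $\lfloor n/N\rfloor$ copies of $\bar M$ and an identity matrix, and let $\bar b=0$. Then $\mathbb E\ln\mathbf c(L,b)$ if $\Lambda=\{0\}$, and $\mathbb E\ln\mathbf c^\dagger(L)$ if $0\notin\Lambda$, is at least*
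$$
\ln\Big(\frac nN\,\tau\,|\mathcal J||\mathcal K||\Lambda|\Big)-C_2\ln\ln n,
$$
*where $C_2$ depends only on $C_1$ and $\kappa$.*

*Proof.* In this proof constants may depend on $C_1$ and $\kappa$. We first consider one copy. Let $0<z\le1$ and $\varepsilon=z/(|\mathcal K||\Lambda|)$.

Given the rows before $k$, the variable $\zeta=L_{kk}\gamma_{kl}/(\sigma\|v_{k-1}^l\|)$ is Gaussian with variance one. By (H1), its conditional mean has modulus at most $2C_1+2$ with probability at least $1/4$. So $F_{kl}=\{|\zeta|\le\varepsilon\}$ has probability at least $c_1\varepsilon$, where $c_1\le1$ depends only on $C_1$. Given the earlier rows, its probability is at most $\varepsilon$. We take $\delta=c_1/20$.

Given $\zeta$ and the earlier rows, $L_{kk}\gamma_{kj}$ is Gaussian with standard deviation $\sigma\rho^{jl}_{k-1}\|v^l_{k-1}\|$. Consider the inequalities
$$
\omega_{jl}\Big|\frac{\gamma_{kj}}{\gamma_{kl}}\Big|\ge\frac{\delta\tau}\varepsilon\quad(j\in\mathcal J),\qquad\Big|\frac{\gamma_{kj}}{\gamma_{kl}}\Big|\ge\frac{\delta\kappa}\varepsilon\quad(j\text{ as in (H3)}).
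$$
Conditionally on $F_{kl}$, each of them fails with probability at most $\delta/c_1+\delta$. Let $A_{kl}\subset F_{kl}$ be the event that at least half of each family holds and $|L_{ll}|\le2$. Markov's inequality gives $\mathsf{Prob}\,A_{kl}\ge c_1\varepsilon/2$. On $A_{kl}$, the terms of (1) with $1\le i<j$ sum to at least $\delta\tau|\mathcal J|/(2\varepsilon)$.

If $k\ne k'$, exposing rows in order gives $\mathsf{Prob}(A_{kl}\cap A_{k'l'})\le\varepsilon^2$. If $l\ne0$, the second family shows that $A_{kl}$ implies
$$
|L_{ll}\gamma_{kl}|\le C\varepsilon\sigma\|u^k_l\|.
$$
This event depends only on the columns from $l$ on. Given the columns after $l$ it has probability at most $C\varepsilon$, because $L_{ll}\gamma_{kl}=-\sum_{j>l}\gamma_{kj}L_{jl}$. Hence any two distinct events $A_{kl}$ intersect with probability at most $C\varepsilon^2$. The second moment inequality gives $\mathsf{Prob}\bigcup A_{kl}\ge cz$.

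Now take $r=\lfloor n/N\rfloor$ copies. The diagonal blocks of $L$ are independent, and their inverses are the diagonal blocks of $L^{-1}$. Each block of $L^{-1}b$ solves a system whose matrix is the corresponding diagonal block. Given the earlier rows, the right-hand side of that system is a positive multiple of an independent $N(0,\sigma^2\mathsf{Id})$ vector, and the multiple cancels in (1).

In both problems we thus have $r$ independent trials. With $z=\min\{1,(\ln n)/r\}$, all fail with probability at most $n^{-c}$. The claim follows because condition numbers are at least $1$ and the logarithm in the statement is at most $C\ln n$. ∎

## 4 Upper bounds

**Theorem 4.** *For every center and $0<\sigma\le1$, with $T=\min\{n,\beta^2\sigma^{-4}\}$,*
$$
\mathbb E\ln\mathbf c(L,b)\le\ln\frac{nT}\sigma+C\ln\ln n,\qquad\mathbb E\ln\mathbf c^\dagger(L)\le\ln\frac{nT^2}\sigma+C\ln\ln n .
$$

*Proof.* Let $Y$ be $\sigma$ times a sum of $M\le n^3$ of the variables $Z_m^{kl}$, and let $a=1-1/(2\ln n)$. Lemma 1 gives $\mathbb EY^a\le M/(1-a)$. By Jensen's inequality,
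$$
\mathbb E\ln(1+Y)\le\ln M+\ln\ln n+C. \tag{5}
$$
Also $\mathbb E\ln\|L^+\|_{\max}\le C\ln\ln n$. There are at most $n^3$ triples $l\le m<k$, and at most $n^2$ of them have $l=0$. Lemma 1 and (5) thus settle the case $T=n$.

Otherwise, consider the event of Proposition 1. Define $\tilde Z_m^{kl}$ like $Z_m^{kl}$, keeping only the indices $j\le m+t$ in $u^k_m$ and $i>m-t$ in $v_m^l$. Part (a) gives $Z^{kl}_m\le2\tilde Z^{kl}_m+\frac12Z^{kl}_{m+t}$, where the last term is zero if $m+t\ge k$. Hence $\sum_mZ_m^{kl}\le4\sum_m\tilde Z_m^{kl}$. Part (b) gives
$$
\tilde Z_m^{kl}\le4\tilde Z_m^{nl}\quad\text{if }k\ge m+2t,\qquad\tilde Z_m^{kl}\le4\tilde Z_m^{k0}\quad\text{if }l\le m-2t.
$$

So every sum $\sum_mZ_m^{kl}$ is at most $64$ times the sum of the $Z$'s over one fixed set of triples, namely those satisfying
$$
(k<m+2t\ \text{ or }\ k=n)\quad\text{and}\quad(l>m-2t\ \text{ or }\ l=0).
$$
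There are $O(nt^2)$ such triples. For $\mathbf c(L,b)$ we need only the $O(nt)$ triples with $l=0$. Now apply Lemma 1 and (5).

On the exceptional event we use all triples. The corresponding $Y$ satisfies $\mathsf{Prob}\{Y>s\}\le n^6/s$, so $\mathbb E\ln^2(1+Y)\lesssim\ln^2n$. By the Cauchy–Schwarz inequality, this event adds $O(1)$ to the bound. ∎

## 5 Centers with a bounded inverse

**Theorem 5.** *Let $0<\sigma\le\sigma_0$ and $T=\min\{n,\sigma^{-4}\}$. There is a center with $\|\bar L^{-1}\|\le5$ for which*
$$
\mathbb E\ln\mathbf c(L,b)\ge\ln\frac{nT}\sigma-C\ln\ln n,\qquad\mathbb E\ln\mathbf c^\dagger(L)\ge\ln\frac{nT^2}\sigma-C\ln\ln n .
$$

Let $J$ denote a lower triangular matrix whose entries on and below the diagonal all equal $1$. Its inverse takes first differences, so $\|J^{-1}\|\le2$. We distinguish two ranges of $\sigma$.

*Proof of Theorem 5 for $\sigma\ge(\ln n)/\sqrt n$.* We apply Proposition 2 to $\bar M=J$ of order $N=\lfloor\min\{n/\ln n,\sigma^{-4}\}\rfloor$. Take $\Lambda=\{0\}$ or $[1,N/4]$, $\mathcal J=(N/2,3N/4]$ and $\mathcal K=(3N/4,N]$. With $h=\lfloor\sigma^{-2}\rfloor$ we have $N\ge10h$.

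Condition on the diagonal entries $d_k=L_{kk}$, and assume $|d_k-1|\le1/4$ for all $k\le N$. The excluded probability is at most $2\sigma^{-4}e^{-1/(32\sigma^2)}$, which is as small as we wish.

*One column.* Fix $l$, and put $V_k=\|v_k^l\|$, $z_k=\gamma_{kl}/V_{k-1}$ and $s_k=V_k^{-1}\sum_{1\le i\le k}\gamma_{il}$. For $k>l$, the $k$th equation gives
$$
z_k=-\frac{s_{k-1}+\sigma\eta_k}{d_k},\qquad s_k=\frac{(d_k-1)s_{k-1}-\sigma\eta_k}{d_k}\,Q_k. \tag{6}
$$
Here the $\eta_k$ are independent standard Gaussians and $Q_k=(1+z_k^2)^{-1/2}$. We have $|s_l|\le1$ and $|d_k-1|/d_k\le1/3$. So every fixed $L^q$ norm of $s_k$ and $z_k$ is $O(\sigma+3^{l-k})$. This proves (H1) with an absolute $C_1$, which fixes $\delta$. It also gives
$$
\mathbb E\ln(V_{k'}/V_k)\lesssim1+(k'-k)\sigma^2\qquad(l\le k\le k'). \tag{7}
$$

*Two columns.* We claim that
$$
\mathbb E\,\big|\ln(\rho_m^{jl}V_j)\big|\le C\qquad(l<j\le m\le N). \tag{8}
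$$
For $m=j$ this follows from (7), since $\rho_j^{jl}V_j=V_{j-1}/(d_jV_j)$.

For the general case let $X_k=(\gamma_{kl},\gamma_{kj})$. For $k\ge j$, let $F_k$ be the upper triangular matrix with positive diagonal for which $(v_k^l,v_k^j)F_k$ has orthonormal columns. Redefine $z_k=X_kF_{k-1}$ and $s_k=(\sum_{1\le i\le k}X_i)F_k$.

Then (6) holds for $k>j$ with standard Gaussian $\eta_k\in\mathbb R^2$ and $Q_k=F_{k-1}^{-1}F_k$. This matrix is the inverse Cholesky factor of $\mathsf{Id}+z_k^{\mathsf T}z_k$. So $\|Q_k\|\le1$ and $\|Q_k-\mathsf{Id}\|\lesssim\|z_k\|^2$.

The second coordinate of $s_j$ has modulus at most $(1+|s_{j,1}|)V_j/V_{j-1}$. By the one-column bounds, $s_j$ therefore has bounded moments. As before, every fixed $L^q$ norm of $s_k$ and $z_k$ is $O(\sigma+3^{j-k})$.

Appending row $k$ multiplies the Gram determinant of the two columns by $1+\|z_k\|^2$, and the squared norm of the first by $1+z_{k,1}^2$. Hence
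$$
2\ln\frac{\rho^{jl}_k}{\rho^{jl}_{k-1}}=\ln(1+\|z_k\|^2)-2\ln(1+z_{k,1}^2)=z_{k,2}^2-z_{k,1}^2+O(\|z_k\|^4).
$$

Let $s_k^\circ,z_k^\circ$ solve (6) with $Q_k=\mathsf{Id}$ and $s^\circ_j=0$. Subtracting the two recurrences gives $\|z_k-z_k^\circ\|_{L^2}\lesssim\sigma^3+3^{j-k}$. Thus $2\ln(\rho_m^{jl}/\rho_j^{jl})$ differs from
$$
\sum_{j<k\le m}(z^\circ_{k,2})^2-\sum_{j<k\le m}(z^\circ_{k,1})^2
$$
by $O(1+N\sigma^4)=O(1)$ in $L^1$. The two coordinate sequences of $z^\circ$ are identically distributed centered Gaussian vectors. Their covariances decay geometrically away from the diagonal, so the covariance matrix has norm $O(\sigma^2)$. The two sums therefore have the same mean, and each has variance $O(N\sigma^4)=O(1)$. This proves (8).

*Conclusion.* For $l\ge1$ and $l<j\le l+h$, equations (7) and (8) and $V_l=1/d_l$ give $\mathbb E|\ln\rho_{k-1}^{jl}|\le C$. This yields (H3) with an absolute $\kappa$.

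Let $j\in\mathcal J$ and $j-h\le i<j$. By (6), the inequality $|L_{ji}\gamma_{il}|\ge a\sigma V_{j-h-1}$ fails with probability $O(a+\sigma^2)$. By Markov's inequality, so does $\omega_{jl}\ge a\sigma hV_{j-h-1}/2$. Choosing the constant $a$ small and using (7) and (8), we obtain (H2) with $\tau=c/\sigma$.

Proposition 2 now gives the lower bounds $\ln(nN/\sigma)$ and $\ln(nN^2/\sigma)$, up to $O(\ln\ln n)$. ∎

With less noise the columns of the inverse do not spread out by themselves, so we build the spreading into the center.

*Proof of Theorem 5 for $\sigma<(\ln n)/\sqrt n$.* Let $p$ be the largest power of two not exceeding $n/\ln^3n$. Let $H$ be an orthogonal $p\times p$ matrix with entries $\pm p^{-1/2}$. Take $\bar b=e_1$ and
$$
\bar L=\begin{pmatrix}\mathsf{Id}_p&0&0\\A&J&0\\0&A'&\mathsf{Id}_p\end{pmatrix}\oplus\mathsf{Id}_{n-6p}.
$$
Here $J$ has order $4p$. Rows $1,3,\dots,2p-1$ of $A$ form $H$, as do columns $2p+2,2p+4,\dots,4p$ of $A'$. All other entries of $A$ and $A'$ vanish. Block inversion gives $\|\bar L^{-1}\|\le1+2\|J^{-1}\|\le5$.

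We ignore the indices beyond $6p$ and cut at $m=3p$. Let $I=(p,3p]$ and $I'=(3p,5p]$, so that the mean of $B_m$ is $\mathbf 1_{I'}\mathbf 1_I^{\mathsf T}$. Let $U$ have the columns $u_m^k$ for $5p<k\le6p$. Let $V$ have the columns $v^l_m$ for $l\in\Lambda$, where $\Lambda=\{0\}$ or $[1,p]$. Without noise, both matrices contain an identity block, and their entries in the rows $I'$ and $I$, respectively, are $\pm p^{-1/2}$.

Let $\nu$ be the spectral norm of the noise in the two diagonal blocks. Then $\mathbb E\nu^2\lesssim\sigma^2p\le1/\ln n$. For a small constant $c_0$, Gaussian concentration shows that $\mathcal E=\{\nu\le c_0\}$ fails with probability at most $e^{-c/\sigma^2}$. On $\mathcal E$ the singular values of $U$ and $V$ lie in $[1/2,C]$, and their columns have $\ell_1$ norm at least $\sqrt p$ on $I'$ and $I$, respectively.

Row $m$ of the center is $\mathbf 1_I^{\mathsf T}$, and the perturbed row annihilates $V$. So $\|\mathbf 1_I^{\mathsf T}V\|\lesssim\nu$ on $\mathcal E$. Column $m+1$ gives $\|U^{\mathsf T}\mathbf 1_{I'}\|\lesssim\nu$ in the same way.

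Condition on $\mathcal E$ and put $Q=p|\Lambda|$. Given the diagonal blocks, (2) shows that the $Q$ numbers $\gamma_{kl}$ form a Gaussian vector. Its mean has norm $O(\nu)$, and its covariance lies between $\sigma^2\mathsf{Id}/16$ and $C\sigma^2\mathsf{Id}$. It therefore has the law of $\sigma(Y+g/4)$, where $g$ is standard Gaussian and independent of $Y$, and $y^2=\|Y\|^2/Q$ has bounded mean.

Let $\mu=\min|\gamma_{kl}|/\sigma$. At least half of the coordinates of $Y$ have modulus at most $\sqrt2y$. Hence
$$
\mathsf{Prob}\{\mu>s\mid Y\}\le\exp(-cQse^{-Cy^2})\quad(0<s\le1),\qquad\mathbb E(\mu\mid Y)\le\sqrt2y+1.
$$
Since $\ln_+(Q\mu)\le\ln(1+Q\min\{\mu,1\})+\mu$, Jensen's inequality gives $\mathbb E(\ln_+(Q\mu)\mid\mathcal E)\le C$.

Except with probability $n^2e^{-1/(8\sigma^2)}$, all entries of $L$ in $I'\times I$ are at least $1/2$. When this and $\mathcal E$ hold, (1) gives $\max\mathbf c_{kl}\ge p/(2\sigma\mu)$. The exceptional probabilities, multiplied by $\ln(pQ/\sigma)$, are $O(1)$. Therefore
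$$
\mathbb E\ln\max\mathbf c_{kl}\ge\ln(p^2|\Lambda|/\sigma)-C,
$$
which proves both bounds. ∎

## 6 A center that suppresses noise

We next build a center that carries two independent solutions through about $\sigma^{-8}$ rows without letting them align. The inverse of each diagonal block takes differences of the noise, and the next block reads only smooth averages. Most of the noise then cancels.

**Theorem 6.** *For $n^{-1/8}\le\sigma\le\sigma_0$ there is a center for which*
$$
\mathbb E\ln\mathbf c(L,b)\ge\ln\frac n{\sigma^6}-C\ln\ln n,\qquad\mathbb E\ln\mathbf c^\dagger(L)\ge\ln\frac n{\sigma^{14}}-C\ln\ln n .
$$

*Proof.* Condition numbers are invariant under scaling. After doubling $\sigma$, we may therefore use a center with entries of modulus at most $2$.

Let $\vartheta>0$ be a small constant, to be fixed below, and let $\sigma_0$ be small in terms of $\vartheta$. Until $\vartheta$ is fixed, constants do not depend on it. Put
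$$
p=\lfloor\vartheta^2\sigma^{-2}\rfloor,\qquad R=\big\lfloor\min\{p^3,\ n/(6p\ln n)\}\big\rfloor .
$$
Since $n\ge p^4$, we have $R\gtrsim p^3/\ln p$.

*The construction.* Split $[1,6p]$ into consecutive intervals $I_1,\dots,I_6$ of length $p$. With $J$ of order $6p$, define the $6p\times2$ matrices
$$
\Phi=p^{-1/2}(\mathbf 1_{I_1},\mathbf 1_{I_4}),\qquad\Xi=p^{-3/2}(\mathbf 1_{I_3},\ \mathbf 1_{I_6}-\mathbf 1_{I_3}),\qquad\Psi=J^{\mathsf T}\Xi .
$$
Then $\Psi^{\mathsf T}\Phi=\mathsf{Id}$ and $\|\Psi\|\le C$. Both singular values of $\Xi$ are of order $1/p$, and the entries of $J\Phi\Psi^{\mathsf T}$ lie in $[0,1]$.

Let $\bar M$ be block bidiagonal, with $R$ diagonal blocks $J$ and subdiagonal blocks $-2J\Phi\Psi^{\mathsf T}$. Its order is $N=6pR$. We write $r_i$ for the block containing the index $i$, with $r_0=0$. We say that $i$ has *type* $s$ if its position within its block lies in $I_s$.

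*The diagonal.* Condition on the diagonal entries $d_k$, and assume $|d_k-1|\le\vartheta$ for all $k\le N$. The excluded probability is at most $12p^4e^{-p/2}$. Let $D_r$ be $J$ with its diagonal replaced by that of block $r$. Then $\|D_r^{-1}\|\le3$. Also $JD_r^{-1}$ and $D_r^{-1}J$ are $\mathsf{Id}+O(\vartheta)$, in both the spectral and the $\ell_1$ operator norm.

For a column $\phi$ of $\Phi$, the vector $\epsilon=JD_r^{-1}J\phi-J\phi$ satisfies
$$
\epsilon_k=(1-1/d_k)(\epsilon_{k-1}-\phi_k).
$$
It thus decays geometrically outside the support of $\phi$. Consequently the rows of $D_r^{-1}J\Phi$ in $I_6$ are $O(2^{-p})$, and
$$
M_r:=\Psi^{\mathsf T}D_r^{-1}J\Phi=\mathsf{Id}+O(2^{-p}).
$$

*One column.* Fix $l$, either zero or of type 3 or 6. The vector $(\gamma_{il})_{i\ge1}$ solves the system with right-hand side $e_l$, or $b$ if $l=0$. In the latter case we divide column $0$ and this right-hand side by $\sigma\sqrt p$, which affects neither (H1) nor (H2).

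Let $x_r$ and $f_r$ be the $r$th blocks of the solution and of the right-hand side, multiplied by $2^{r_l-r}$. Put $a_r=\Psi^{\mathsf T}x_r$ and $a_0=0$. Then $\|f_r\|_{L^2}\lesssim2^{r_l-r}$ for $r\ge r_l$, and
$$
D_rx_r=J\Phi\,a_{r-1}+f_r-\sigma\xi_r . \tag{9}
$$
The entries of $\xi_r$ are the numbers $2^{r_l-r}\sum_{1\le i<k}g_{ki}\gamma_{il}$, for $k$ in block $r$. Over all blocks they are martingale differences, hence orthogonal in $L^2$. Those in block $r$ have $L^2$ norm at most
$$
\nu_r:=\Big(\sum_{s\le r}4^{s-r}\,\mathbb E\|x_s\|^2\Big)^{1/2}<\infty .
$$

Let $\bar a_r=\sum_{s\le r}M_r\cdots M_{s+1}\Psi^{\mathsf T}D_s^{-1}f_s$ be the value that $a_r$ would take without the $\xi$'s. We use $\Psi^{\mathsf T}D_s^{-1}=\Xi^{\mathsf T}JD_s^{-1}$. For $r\ge\max\{r_l,1\}$, the vector $p^{3/2}\bar a_r$ is

- $(1,-1)+O(\vartheta)$ if $l$ has type 3;
- $(0,1)+O(\vartheta)$ if $l$ has type 6;
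- centered Gaussian, with covariance between $c\,\mathsf{Id}$ and $C\,\mathsf{Id}$, if $l=0$.

Let $\alpha=\max_r\|a_r\|_{L^2}$. By (9) and $\sigma\sqrt p\le\vartheta$,
$$
\nu_r\le\tfrac12\nu_{r-1}+C(\alpha+2^{r_l-r}+\vartheta\nu_r).
$$
Hence $\nu_r\lesssim\alpha+(3/4)^{r-r_l}$ for $r\ge r_l$, while $\nu_r=0$ for $r<r_l$. Orthogonality, together with $\|\Psi^{\mathsf T}D_s^{-1}\|\lesssim1/p$ and $R\le p^3$, now gives
$$
\|a_r-\bar a_r\|_{L^2}\lesssim\frac\sigma p\Big(\sum_s\nu_s^2\Big)^{1/2}\lesssim\vartheta(\alpha+p^{-3/2}).
$$
It follows that $\alpha\lesssim p^{-3/2}$ and
$$
\|a_r-\bar a_r\|_{L^2}\lesssim\vartheta p^{-3/2}. \tag{10}
$$
For $r\ge r_l+R/5$ the terms decaying with $r-r_l$ are negligible, and (9) yields
$$
\nu_r\lesssim p^{-3/2},\qquad\|x_r-\Phi\bar a_{r-1}\|_{L^2}\lesssim\vartheta p^{-3/2},\qquad\|(x_r)_i\|_{L^2}\lesssim\sigma p^{-3/2}\quad(i\in I_6). \tag{11}
$$

*The hypotheses of Proposition 2.* Let $\Lambda$ be $\{0\}$, or the set of indices of type 3 in the blocks $r\le R/5$. Let $\mathcal J$ and $\mathcal K$ be the sets of indices of type 6 in the blocks $2R/5<r\le3R/5$ and $r>4R/5$, respectively.

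For $k\in\mathcal K$ we have $\|v^l_{k-1}\|\gtrsim2^{r_k-r_l}\|a_{r_k-1}\|$. So (10) and (11) give (H1) with an absolute $C_1$. This fixes $\delta$.

Let $j$ belong to $\mathcal J$, or be of type 6 in the same block as $l\ne0$. Apply (10) to both columns $l$ and $j$ at block $r_k-1$, and fix $\vartheta$ small in terms of $\delta$. Except with probability $\delta/4$, the two vectors $a_{r_k-1}$ have norms of order $p^{-3/2}$, and the sine of their angle is at least $c$. Since $\|\Psi\|\le C$, this implies
$$
\operatorname{dist}(v^j_{k-1},\mathbb Rv^l_{k-1})\gtrsim2^{r_k-r_j}p^{-3/2}.
$$
By (11), $\|v_{k-1}^l\|\lesssim2^{r_k-r_l}p^{-3/2}$ except with probability $\delta/4$; the coordinate of index $0$ is negligible here. So $\rho_{k-1}^{jl}\gtrsim2^{r_l-r_j}$. For $r_j=r_l$ this is (H3), with $p\asymp\sigma^{-2}$ indices.

For $j\in\mathcal J$, keep in $\omega_{jl}$ only the indices $i$ of type 1 in block $r_j$. Except with probability $\delta/4$, all these $L_{ji}$ are at least $1/2$ and, by (11), the first coordinate of $\Phi^{\mathsf T}x_{r_j}$ has modulus at least $cp^{-3/2}$. Then $\omega_{jl}\gtrsim2^{r_j-r_l}/p$. This gives (H2) with $\tau=c/p$.

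Proposition 2 yields the lower bounds $\ln(nN/p)$ and $\ln(nN^2/p)$, up to $O(\ln\ln n)$. Since $N\gtrsim p^4/\ln n$ and $p\asymp\sigma^{-2}$, the theorem follows. ∎

## 7 Consequences for forward substitution

*Proof of Theorems 1–3.* The upper bounds follow from Theorem 4, using $T\le n$, $\beta\le K^2$ and $\beta\le\sigma^{-2}$, respectively. Theorem 5 gives the lower bounds in Theorems 1 and 2. Theorem 6 gives those in Theorem 3. ∎

The loss of precision of forward substitution is bounded in [3, §7] by $\log_{10}\mathbf c(L,b)$ plus a term coming from the backward error. By Theorem 1, for $\sigma\le1$ the term $5\log_{10}n$ in the resulting upper bound [3, Corollary 1] can be replaced by $2\log_{10}n+O(\ln\ln n)$.

No estimate of the condition number can lower the coefficient $2$ while keeping the dependence $\log_{10}(1/\sigma)$ on the noise. By Theorems 4 and 6, the coefficient $1$ can be reached for all centers, and the least coefficient of $\log_{10}(1/\sigma)$ that allows this lies between $6$ and $9$. These lower bounds concern the condition number. They do not assert that the rounding errors of a particular implementation attain it.
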